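\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Trade-off Between Equitability, Envy-Freeness and\\ Pareto Optimality for Small Goods and Normalized Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy-freeness, equitability and Pareto optimality cannot always be achieved together. We ask how closely they can be approximated together, within factors $\alpha$, $\beta$ and $\gamma$ respectively, for $n$ agents with normalized additive valuations. When no good is worth more than a $1/(200n\ln n)$ fraction of the total, we determine the answer up to a constant factor in each of the three parameters. The boundary between the possible and the impossible is
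\[
n=\alpha\beta\cdot\inf_{\ell=1,2,\dots}\gamma^{\ell}\min\{\alpha,\beta\}^{1/\ell}.
\]
In particular, the best common approximation factor is $\Theta(n^{1/4})$. The lower bound holds for strictly positive valuations and arbitrarily small goods, even if the fairness conditions are required only up to any fixed number of goods. The upper bound needs its restriction on the size of the goods, up to a logarithmic factor.
\end{abstract}

\section{Introduction}

A planner who divides goods among agents may be held to three standards. No agent should want another agent's bundle (\emph{envy-freeness}, EF). All agents should be equally satisfied (\emph{equitability}, EQ). And it should be impossible to help one agent without hurting another (\emph{Pareto optimality}, PO). For indivisible goods, the first two are usually required only up to one good (EF1 and EQ1).

For additive valuations, EF1 is compatible with PO \citep{CKM19}. \citet{FSVX19} showed that EQ1 is also compatible with PO when the valuations are strictly positive, and gave an instance with no allocation that is EF1, EQ1 and PO. In their experiments, however, the three properties often held together. Their counterexample differs from their data in a way that matters for equitability. In the data, valuations are \emph{normalized}: all agents have the same value for the set of all goods. The counterexample is not normalized, and it relies on a few very valuable goods.

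One might therefore hope that, with normalized valuations and small goods, the three properties can at least be approximated within constant factors. We show that they cannot, and we determine which factors are possible. Suppose that we allow a factor $\alpha$ in envy-freeness, $\beta$ in equitability and $\gamma$ in Pareto optimality. The number of agents that can be served is governed by
\begin{equation}\label{eq:N}
N(\alpha,\beta,\gamma):=\alpha\beta\cdot\inf_{\ell\in\{1,2,\dots\}}\gamma^{\ell}\rho^{1/\ell},\qquad\text{where }\rho:=\min\{\alpha,\beta\}.
\end{equation}
The term with index $\ell$ is the smallest when $\gamma^{\ell(\ell-1)}\le\rho\le\gamma^{\ell(\ell+1)}$, so the trade-off has infinitely many regimes. Table~\ref{tab:results} lists our results, all of which concern normalized additive valuations. We call goods \emph{small} if each is worth at most $1/(200n\ln n)$ of the total to every agent.

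\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|l|}
\hline
\textbf{Regime} & \textbf{Best guarantee} & \textbf{Reference}\\ \hline
general $\alpha,\beta,\gamma$ & $(56\alpha,56\beta,56\gamma)$ if $n\le N(\alpha,\beta,\gamma)$ & Theorem~\ref{thm:upper}\\
 & not $(\alpha,\beta,\gamma)$ if $n\ge 9N(\alpha,\beta,8\gamma)$ & Theorem~\ref{thm:lower}\\ \hline
$\alpha=\beta=\gamma$ & $\alpha=\Theta(n^{1/4})$ & Corollary~\ref{cor:main}\\
$\alpha=\beta$, fixed $\gamma>56$ & $\alpha=\sqrt n/2^{\Theta(\sqrt{\log n})}$ & Corollary~\ref{cor:main}\\ \hline
exact PO (\texttt{pos}) & $\alpha\beta=\Theta(n)$ & Theorem~\ref{thm:exact}\\
exact EQ and PO (\texttt{pos}, divisible) & $\alpha=\bigl(n-2+\sqrt{(n-2)^2+4}\bigr)/2$ & Proposition~\ref{prop:golden}\\ \hline
\end{tabular}
\caption{Results for normalized additive valuations and small goods. The label \texttt{pos} marks results for strictly positive valuations. The last row is exact; the others hold up to constant factors in the approximation parameters.}
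\label{tab:results}
\end{table}

\begin{itemize}
\item For $n\ge 9N(\alpha,\beta,8\gamma)$, we construct instances with strictly positive valuations and arbitrarily small goods in which the factors $(\alpha,\beta,\gamma)$ cannot be achieved, even up to any fixed number of goods (Theorem~\ref{thm:lower}).

\item We show that this construction is optimal up to constant factors in the three parameters. If $n\le N(\alpha,\beta,\gamma)$ and the goods are small, then $(56\alpha,56\beta,56\gamma)$ can be achieved (Theorem~\ref{thm:upper}). If goods may be worth $1/(n-2)$ of the total, no finite guarantee is possible (Example~\ref{ex:large}).

\item For exact Pareto optimality, with strictly positive valuations and small goods, the threshold is $\alpha\beta=\Theta(n)$ (Theorem~\ref{thm:exact}). For divisible goods with strictly positive valuations, we also find the exact worst-case envy of an equitable and Pareto optimal allocation. For three agents it is the golden ratio (Proposition~\ref{prop:golden}).
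\end{itemize}

\paragraph{Related Work}
For \emph{divisible} goods with normalized and strictly positive valuations, any two of the three properties are compatible. The equal split is EF and EQ, a competitive equilibrium from equal incomes is EF and PO \citep{V74}, and an allocation that maximizes the minimum utility is EQ and PO. \citet{BJK13} showed that the three together can be impossible with three or more agents. Their example is the closest precursor of ours, but it concerns the exact properties. The price of fairness \citep{CKKK12} measures the welfare lost to one fairness notion at a time.

For \emph{indivisible} goods, \citet{HPXZ26} showed that EF1 and EQ1 are compatible for two agents with normalized valuations. They gave normalized counterexamples for every $n\ge3$, and a normalized binary counterexample with $113$ agents. Our multiplicative relaxations of equitability and Pareto optimality are the ones that \citet{FSVX19} use to analyze their algorithm. We are not aware of earlier work that determines how the three-way conflict grows with the number of agents.

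Our upper bound uses the Eisenberg--Gale program with utility limits \citep{EG59,CDG17,BGHM19}, to which we add a limit on each agent's share of each good. It also uses standard randomized rounding \citep{RT87}.

\section{Preliminaries}

\paragraph{Problem instance}
There are $n\ge2$ agents and $m$ goods. Agent $i$ has a value $v_{i,g}\ge0$ for good $g$, and values a set of goods at the sum of their values. All instances are \emph{normalized}, meaning that $v_i([m])=1$ for every $i$. Valuations are \emph{strictly positive} if every $v_{i,g}>0$. We write $v_{\max}:=\max_{i,g}v_{i,g}$, and say that the goods are \emph{small} if $v_{\max}\le 1/(200n\ln n)$.

\paragraph{Allocations}
An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of the goods. A \emph{partial allocation} may leave goods unassigned. A \emph{fractional bundle} is a vector $z\in[0,1]^m$, and $v_i(z):=\sum_g v_{i,g}z_g$. We write $\one$ for the all-ones bundle. A \emph{fractional allocation} $x$ consists of fractional bundles with $\sum_i x_i\le\one$, and is \emph{complete} if equality holds.

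\paragraph{Approximate fairness}
Throughout, $\alpha,\beta,\gamma\ge1$ are real numbers and $\rho=\min\{\alpha,\beta\}$. An allocation of any of the above kinds is \emph{$\alpha$-EF} if $v_i(A_h)\le\alpha v_i(A_i)$ for all agents $i,h$. It is \emph{$\beta$-EQ} if $v_h(A_h)\le\beta v_i(A_i)$ for all $i,h$. For indivisible goods, \emph{$\alpha$-EF$k$} and \emph{$\beta$-EQ$k$} require each inequality to hold only after at most $k$ goods, chosen separately for each inequality, are deleted from $A_h$.

\paragraph{Approximate Pareto optimality}
A partial allocation $A$ is \emph{$\gamma$-PO} if no allocation $B$ has $v_i(B_i)\ge\gamma v_i(A_i)$ for all $i$, with at least one strict inequality. We omit a prefix that equals $1$. A fractional allocation $x$ is \emph{$\gamma$-dominated} if some fractional allocation $x'$ has $v_i(x'_i)>\gamma v_i(x_i)$ for all $i$.

\paragraph{Supporting weights}
Suppose that the valuations are strictly positive, and that $x$ gives every agent positive utility and is not $1$-dominated. By the separating hyperplane theorem, $x$ maximizes $\sum_i w_iv_i(x_i)$ for some nonzero $w\ge0$. So $x$ is complete, and it gives each good $g$ only to agents who maximize $w_iv_{i,g}$. This maximum is positive and every agent receives something, so every $w_i$ is positive. We call $w$ \emph{supporting weights} for $x$. Every maximizer of this weighted sum, including $x$, is Pareto optimal among fractional allocations.

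\section{Results}

We begin with the lower bound, then show that it is tight, and finally treat exact Pareto optimality.

\subsection{Non-existence of Approximately Fair and Efficient Allocations}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Let $n\ge 9N(\alpha,\beta,8\gamma)$. For every $k\ge1$ and $\eta>0$, there is a normalized $n$-agent instance with strictly positive additive valuations and $v_{\max}\le\eta$ in which no allocation, not even a partial one, is $\alpha$-EF$k$, $\beta$-EQ$k$ and $\gamma$-PO.
\end{theorem}

The following lemma lets us work with divisible goods and zero values.

\begin{lemma}\label{lem:transfer}
Suppose that in some normalized $n$-agent instance, every $\alpha$-EF and $\beta$-EQ fractional allocation is $\gamma$-dominated. Then the conclusion of Theorem~\ref{thm:lower} holds for $n,\alpha,\beta,\gamma$.
\end{lemma}

\begin{proof}
Let $v$ be the valuation profile of this instance. Choose normalized, strictly positive, rational profiles $v^t$ that converge to $v$. Let $\mathcal I_t$ be obtained from $v^t$ by cutting each good into $t$ equal indivisible pieces. Each piece is worth at most $1/t$.

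Suppose that for infinitely many $t$, the instance $\mathcal I_t$ has a partial allocation $A^t$ with the three properties. View $A^t$ as a fractional allocation of the original goods, and pass to a subsequence that converges to some $x$. Deleting $k$ pieces changes a value by at most $k/t$, so $x$ is $\alpha$-EF and $\beta$-EQ for $v$. Hence some fractional allocation $x'$ has $v_i(x'_i)>\gamma v_i(x_i)$ for all $i$. Round the entries of $x'$ down to multiples of $1/t$ and assign the remaining pieces arbitrarily. For large $t$ in the subsequence, this allocation of $\mathcal I_t$ gives every agent more than $\gamma$ times her utility under $A^t$, a contradiction. So $\mathcal I_t$ is as required for all large $t$.
\end{proof}

Our construction has two kinds of agents, \emph{workers} and \emph{watchers}, and a sequence of blocks of goods. Each block offers the workers the means to improve on whatever a fair allocation gives them from the previous block. A watcher's utility is kept low by equitability. Envy-freeness then stops her worker from taking more than a small fraction of any block after the first.

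\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L$ attain the infimum in $N(\alpha,\beta,8\gamma)$, and put $r:=\lfloor n/2\rfloor$ and $b:=4\gamma$. Since $N(\alpha,\beta,8\gamma)\ge1$ and $2^L\ge2L$,
\[
r\ge4N(\alpha,\beta,8\gamma)\ge 8L\alpha\beta\, b^L\rho^{1/L}.
\]
Define
\[
U:=\frac{4b^{L-1}}{r},\qquad \theta:=L\alpha\beta\, bU,\qquad \mu_j:=\frac{\rho\,\theta^j}{L\alpha\beta}\quad(1\le j\le L).
\]
The bound on $r$ gives $\theta\le\frac12\rho^{-1/L}$. Thus $\theta\le\frac12$ and $\rho\theta^L\le\frac12$. Since $\mu_j\le2^{-j}$, the number $\mu_0:=1-\sum_{j=1}^L\mu_j$ is positive.

\smallskip\noindent\emph{The instance.}
There are $r$ workers. Each worker has one watcher, except that worker $1$ has two if $n$ is odd. The goods form blocks $0,\dots,L$, and all unspecified values are zero.
\begin{itemize}
\item Block $0$ is a single good, worth $\mu_0$ to every worker.
\item For $1\le j<L$, let $\pi_j:=\mu_j/b^j\in(0,1)$. Block $j$ has one good for each nonempty set $S$ of workers. It is worth $b^j\pi_j^{|S|}(1-\pi_j)^{r-|S|}$ to each member of $S$.
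\item Block $L$ has one \emph{private good} for each worker, worth $\mu_L$ to her.
\item A watcher of worker $i$ values each good $g$ of block $j\ge1$ at $v_{i,g}/(L\mu_j)$.
\end{itemize}
Every worker values block $j$ at $\mu_j$ in total, and every watcher values each of blocks $1,\dots,L$ at $1/L$. So the instance is normalized. Let $x$ be an $\alpha$-EF and $\beta$-EQ fractional allocation. By Lemma~\ref{lem:transfer}, it suffices to show that $x$ is $\gamma$-dominated.

\smallskip\noindent\emph{Consequences of fairness.}
Let $a_{i,j}$ be the utility that worker $i$ derives from block $j$. Let $u_i:=\sum_ja_{i,j}$, and let $u$ be the least utility of a worker. The workers who value a good all value it equally, so
\begin{equation}\label{eq:total}
\sum_{i}a_{i,j}\le b^j\qquad(0\le j<L).
\end{equation}
A watcher has utility at most $\beta u$, so she values her worker's bundle at no more than $\alpha\beta u$. Therefore
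\begin{equation}\label{eq:watch}
a_{i,j}\le L\alpha\beta u\,\mu_j\qquad(1\le j\le L).
\end{equation}
For $j=L$ this gives $a_{i,L}\le\rho\theta^Lu\le u_i/2$, and hence
\begin{equation}\label{eq:half}
u_i\le2\sum_{j<L}a_{i,j}.
\end{equation}
Summing over the workers and using \eqref{eq:total}, we get $ru\le2\sum_{j<L}b^j\le4b^{L-1}$. That is, $u\le U$.

For $1\le j<L$, inequality \eqref{eq:watch} now gives $a_{i,j}\le\theta\mu_j/b=\mu_{j+1}/b$. For block $0$, equitability gives $a_{i,0}\le\beta u$. The poorest worker values $i$'s share of block $0$ at $a_{i,0}$, so envy-freeness gives $a_{i,0}\le\alpha u$. Thus $a_{i,0}\le\rho U=\mu_1/b$. It follows that the \emph{demands} $d_{i,j}:=2\gamma a_{i,j-1}=\frac b2a_{i,j-1}$ satisfy
\begin{equation}\label{eq:demand}
d_{i,j}\le\frac{\mu_j}{2}\qquad\text{and}\qquad\sum_id_{i,j}\le\frac{b^j}{2}\qquad(1\le j\le L).
\end{equation}

\smallskip\noindent\emph{The improvement.}
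We build a new fractional allocation that meets each demand $d_{i,j}$ from block $j$. For $1\le j<L$, divide the good indexed by $S$ among the members of $S$ in proportion to their demands, leaving it unassigned if these are all zero. Let $R$ be a random set that contains each worker independently with probability $\pi_j$. A worker $i$ with $d_{i,j}>0$ obtains
\[
\mu_j\,\mathbb E\left[\frac{d_{i,j}}{\sum_{h\in R}d_{h,j}}\;\middle|\;i\in R\right]
\;\ge\;\frac{\mu_j\,d_{i,j}}{d_{i,j}+\pi_j\sum_hd_{h,j}}\;\ge\; d_{i,j}
\]
from block $j$, by Jensen's inequality and \eqref{eq:demand}. Next, give each worker half of her private good, which is worth $\mu_L/2\ge d_{i,L}$. Divide block $0$ equally among the workers. By \eqref{eq:half}, worker $i$ now has utility at least $\mu_0/r+\sum_{j=1}^Ld_{i,j}>\gamma u_i$.

Finally, divide the other half of each private good equally among that worker's watchers. Each watcher obtains at least $1/(4L)$. On the other hand, $\gamma$ times her utility under $x$ is at most $\gamma\beta U=\theta/(4L\alpha)\le1/(8L)$. So $x$ is $\gamma$-dominated.
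\end{proof}

\subsection{A Matching Existence Guarantee}

\begin{theorem}[\textbf{Upper bound for small goods}]\label{thm:upper}
If $n\le N(\alpha,\beta,\gamma)$, then every normalized $n$-agent instance with additive valuations and small goods has an allocation that is $56\alpha$-EF, $56\beta$-EQ and $56\gamma$-PO.
\end{theorem}

The two theorems match in the following sense. Let $\alpha,\beta\ge3$ and $\gamma\ge8$. If $n\le N(\alpha,\beta,\gamma)$, then $(56\alpha,56\beta,56\gamma)$ can be guaranteed. Otherwise $n>9N(\alpha/3,\beta/3,\gamma)$, so $(\alpha/3,\beta/3,\gamma/8)$ cannot be guaranteed.

We prove Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}, and outline the idea here. A market with limits on utilities and on shares identifies bundles that can be handed out without causing much envy. We try to give every agent utility $u$ using such bundles. If this fails, we try to give larger utilities to smaller groups of agents, along a geometric sequence of scales. The hypothesis $n\le N(\alpha,\beta,\gamma)$ ensures that every group can be served at the last scale. Where failure turns into success, a duality argument finds a group that receives an $\Omega(1/\gamma)$ fraction of the most it could obtain from all the goods. This group prevents any large simultaneous improvement. The number of scales plays the role of $\ell$ in \eqref{eq:N}.

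\begin{corollary}[\textbf{Best common factors}]\label{cor:main}
Consider normalized additive valuations and small goods.
\begin{enumerate}
\item[(a)] An allocation that is $c$-EF1, $c$-EQ1 and $c$-PO always exists for $c=56n^{1/4}$. For $n\ge81$, it need not exist for $c=n^{1/4}/3$.
\item[(b)] For each fixed $\gamma>56$, the infimum of the factors $c$ for which a $c$-EF1, $c$-EQ1 and $\gamma$-PO allocation always exists is $\sqrt n/2^{\Theta(\sqrt{\log n})}$ as $n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}. For (a), use $N(c,c,c)=c^4$ and $N(c,c,8c)\le8c^4$. For (b), let $c,\Gamma>1$ and $D:=2\sqrt{\log_2c\cdot\log_2\Gamma}$. Then
\[
c^2\,2^{D}\le N(c,c,\Gamma)\le\Gamma c^2\,2^{D}.
\]
The first inequality is AM--GM, and the second follows by taking $\ell=\lceil\sqrt{\log_2c/\log_2\Gamma}\,\rceil$. Use the first with $\Gamma=\gamma/56$ and the second with $\Gamma=8\gamma$.
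\end{proof}

The bound on $v_{\max}$ in Theorem~\ref{thm:upper} cannot be relaxed by more than a factor $O(\log n)$. This follows from a minor variant of the counterexamples of \citet{FSVX19} and \citet[Proposition~1]{HPXZ26}.

\begin{example}[\textbf{No guarantee for larger goods}]\label{ex:large}
Fix $n\ge3$ and any $\alpha,\beta$. Choose $m$ with $(m-1)/(n-1)>\alpha+1$, and $0<\eps<1/(\beta m)$. Agents $1,\dots,n-1$ value each of the first $n-2$ goods at $(1-\eps)/(n-2)$, and spread the remaining value $\eps$ evenly over the other goods. Agent $n$ values every good at $1/m$. Thus $v_{\max}\le1/(n-2)$. In any allocation, one of the first $n-1$ agents has utility at most $\eps$. So $\beta$-EQ1 allows agent $n$ at most one good. Some other agent then has more than $\alpha+1$ goods, and $\alpha$-EF1 fails for agent $n$.
\end{example}

\subsection{Exact Pareto Optimality}

Theorems~\ref{thm:lower} and~\ref{thm:upper} lose a constant factor in $\gamma$, so they do not settle the case of exact Pareto optimality. Here the factor $2^{\Theta(\sqrt{\log n})}$ saved in Corollary~\ref{cor:main}(b) disappears.

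\begin{theorem}[\textbf{Threshold for exact PO}]\label{thm:exact}
\leavevmode
\begin{enumerate}
\item[(a)] If $n\le\alpha\beta$, then every normalized $n$-agent instance with strictly positive additive valuations and small goods has an allocation that is $8\alpha$-EF, $8\beta$-EQ and PO.
\item[(b)] If $n\ge14\alpha\beta$, then the conclusion of Theorem~\ref{thm:lower} holds with $\gamma=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is proved in Appendix~\ref{app:exact}. For (b), take $r=\lfloor n/2\rfloor>6\alpha\beta$ workers, with one or two watchers each as before. Let $\mu:=1/(2\alpha\beta)$. Each worker values one common good at $1-\mu$ and her private good at $\mu$. Her watchers value only her private good, at $1$.

Consider an $\alpha$-EF and $\beta$-EQ fractional allocation, and let $u$ be the least utility of a worker. Each watcher has utility at most $\beta u$, so each worker holds at most an $\alpha\beta u$ fraction of her private good. This fraction is worth at most $u/2$ to her. Every worker therefore gets at least $u/2$ from the common good, and $u\le2/r$. The agents who value a given private good thus hold at most a $3\alpha\beta u<1$ fraction of it. Dividing the rest of each private good among them makes every agent strictly better off. Now apply Lemma~\ref{lem:transfer}.
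\end{proof}

If equitability is exact as well, we can find the constant. Let $\lambda_n:=\bigl(n-2+\sqrt{(n-2)^2+4}\bigr)/2$ be the positive root of $\lambda=n-2+1/\lambda$. Part (b) below applies in particular to the Leximin rule and to the EQ1+PO algorithm of \citet{FSVX19}.

\begin{prop}[\textbf{Envy of equitable and efficient allocations}]\label{prop:golden}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] For normalized and strictly positive additive valuations, every fractional allocation that is EQ and Pareto optimal among fractional allocations is $\lambda_n$-EF.
\item[(b)] If $\alpha<\lambda_n$, then the conclusion of Theorem~\ref{thm:lower} holds with $\beta=\gamma=1$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $x$ be such an allocation, with common utility $\tau\ge1/n$. Take supporting weights with $\sum_iw_i=1$, and let $p(z):=\sum_gz_g\max_iw_iv_{i,g}$. Then $p(x_h)=w_h\tau$ for every $h$, so $p(\one)=\tau$ and $w_h=w_hv_h(\one)\le\tau$. Suppose that $v_i(x_h)=\lambda\tau$ with $h\ne i$ and $\lambda>0$. Then $w_i\lambda\tau\le p(x_h)\le\tau^2$, so $w_i\le\tau/\lambda$. Hence
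\[
(1+\lambda)\tau\le v_i(\one)=1=w_1+\dots+w_n\le(n-1+1/\lambda)\tau,
\]
which gives $\lambda\le\lambda_n$.

(b) Let $\lambda=\lambda_n$ and $\tau=1/(1+\lambda)$, and take $n$ goods. Agent $1$ values good $1$ at $\tau$, good $2$ at $\lambda\tau$, and the others at $0$. Every other agent values good $1$ at $\tau/\lambda$ and each other good at $\tau$. These valuations are normalized. With $w=(1/\lambda,1,\dots,1)$, agent $i$ has a largest weighted value for good $i$.

Now multiply all values by $1-\eps$ and add $\eps>0$ to each $v_{i,i}$. Giving good $i$ to agent $i$, for every $i$, becomes the unique maximizer of the weighted sum of utilities. It gives everyone $\tau':=(1-\eps)\tau+\eps$. Any other equitable fractional allocation has a smaller common utility and is therefore $1$-dominated. In the maximizer, agent $1$ envies agent $2$ by the factor $(1-\eps)\lambda\tau/\tau'$, which exceeds $\alpha$ for small $\eps$. Lemma~\ref{lem:transfer} completes the proof.
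\end{proof}

\section{Discussion}

Normalizing the valuations and making the goods small does not reconcile equitability, envy-freeness and Pareto optimality. If two of them must hold within constant factors, then Theorem~\ref{thm:lower} shows that the third can fail by a factor $\Omega(n)$. Sharing the loss equally reduces it to $\Theta(n^{1/4})$. So normalization and small goods alone cannot explain the favorable experimental findings of \citet{FSVX19}.

Three questions remain open. First, Example~\ref{ex:large} uses the requirement that all goods be allocated, and we do not know the trade-off for goods of arbitrary size when some may be discarded. Second, we have not tried to limit the number of goods in our lower bounds, and better guarantees may hold when $m$ is close to $n$. Third, it would be interesting to locate the threshold more precisely when $\gamma$ is a constant close to $1$.

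\begin{thebibliography}{99}

\bibitem[Bei et~al.(2019)]{BGHM19}
X.~Bei, J.~Garg, M.~Hoefer, and K.~Mehlhorn.
Earning and utility limits in Fisher markets.
\emph{ACM Transactions on Economics and Computation}, 2019.

\bibitem[Brams et~al.(2013)]{BJK13}
S.~J. Brams, M.~A. Jones, and C.~Klamler.
$N$-person cake-cutting: There may be no perfect division.
\emph{American Mathematical Monthly}, 2013.

\bibitem[Caragiannis et~al.(2012)]{CKKK12}
I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, and M.~Kyropoulou.
The efficiency of fair division.
\emph{Theory of Computing Systems}, 2012.

\bibitem[Caragiannis et~al.(2019)]{CKM19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation}, 2019.

\bibitem[Cole et~al.(2017)]{CDG17}
R.~Cole, N.~R. Devanur, V.~Gkatzelis, K.~Jain, T.~Mai, V.~V. Vazirani, and S.~Yazdanbod.
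Convex program duality, Fisher markets, and Nash social welfare.
In \emph{Proceedings of EC}, 2017.

\bibitem[Eisenberg and Gale(1959)]{EG59}
E.~Eisenberg and D.~Gale.
Consensus of subjective probabilities: The pari-mutuel method.
\emph{Annals of Mathematical Statistics}, 1959.

\bibitem[Freeman et~al.(2019)]{FSVX19}
R.~Freeman, S.~Sikdar, R.~Vaish, and L.~Xia.
Equitable allocations of indivisible goods.
In \emph{Proceedings of IJCAI}, 2019. arXiv:1905.10656.

\bibitem[Hosseini et~al.(2026)]{HPXZ26}
H.~Hosseini, S.~Pathak, L.~Xia, and C.~Zhang.
Simultaneous envy and equitability guarantees.
arXiv:2608.26410, 2026.

\bibitem[Raghavan and Thompson(1987)]{RT87}
P.~Raghavan and C.~D. Thompson.
Randomized rounding: A technique for provably good algorithms and algorithmic proofs.
\emph{Combinatorica}, 1987.

\bibitem[Varian(1974)]{V74}
H.~R. Varian.
Equity, envy, and efficiency.
\emph{Journal of Economic Theory}, 1974.

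\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The theorem follows from a guarantee for divisible goods (Lemma~\ref{lem:fractional}) and a rounding step (Lemma~\ref{lem:round}). The first of these makes no assumption on $v_{\max}$.

\begin{lemma}[\textbf{Divisible goods}]\label{lem:fractional}
If $n\le N(\alpha,\beta,\gamma)$, then every normalized instance has a complete fractional allocation that is $12\alpha$-EF and $14\beta$-EQ, is not $28\gamma$-dominated, and gives every agent utility at least $1/(8n)$.
\end{lemma}

We prove Lemma~\ref{lem:fractional} in Appendix~\ref{app:fractional}.

\begin{lemma}[\textbf{Rounding}]\label{lem:round}
Suppose that the goods are small, and let $\alpha',\beta'\ge1$. Let $x$ be a complete, $\alpha'$-EF and $\beta'$-EQ fractional allocation in which all utilities are at least $1/(8n)$. Then there is a $4\alpha'$-EF and $4\beta'$-EQ allocation $A$ such that $v_i(A_i)>v_i(x_i)/2$ for all $i$, and $g\in A_i$ only if $x_{i,g}>0$.
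\end{lemma}

\begin{proof}
Independently for each good $g$, give it to agent $i$ with probability $x_{i,g}$. For a sum $Z$ of independent variables in $[0,v_{\max}]$ and any $M\ge\mathbb EZ$, the Chernoff bounds give
\[
\Pr[Z\ge2M]\le e^{-M/(3v_{\max})}\qquad\text{and}\qquad\Pr[Z\le\mathbb EZ/2]\le e^{-\mathbb EZ/(8v_{\max})}.
\]
Consider the $n^2+n$ events $v_i(A_i)\le v_i(x_i)/2$, $v_i(A_i)\ge2v_i(x_i)$, and $v_i(A_h)\ge2\alpha'v_i(x_i)$ for $h\ne i$. Each has probability at most $e^{-1/(64nv_{\max})}<n^{-3}$. So with positive probability none occurs, and any such outcome is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Round the fractional allocation $x$ of Lemma~\ref{lem:fractional} using Lemma~\ref{lem:round}. The result $A$ is $48\alpha$-EF and $56\beta$-EQ. An allocation $B$ with $v_i(B_i)\ge56\gamma v_i(A_i)$ for all $i$ would have $v_i(B_i)>28\gamma v_i(x_i)$ for all $i$, which is impossible.
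\end{proof}

\subsection{Proof of Lemma~\ref{lem:fractional}}\label{app:fractional}

\subsubsection*{Market Preliminaries}

\paragraph{The market at level $u$}
A \emph{level} is a number $u$ with $0<u\le1/(\alpha\beta)$. At level $u$ we write $\delta:=\alpha\beta u\le1$. Consider the program
\[
\max\ \sum_i\ln v_i(x_i)\quad\text{subject to}\quad\sum_ix_i\le\one,\qquad x_i\in[0,\delta]^m\ \text{ and }\ v_i(x_i)\le\beta u\ \text{ for all }i.
\]
Its feasible region is compact and contains a point at which all utilities are positive. For each level, fix an optimal solution $x$, called the \emph{market allocation}, and write $f_i:=v_i(x_i)>0$. Agent $i$ is \emph{capped} if $f_i=\beta u$.

The constraints are linear, so the Karush--Kuhn--Tucker conditions hold. They give prices $p_g\ge0$ and multipliers $\nu_i\ge0$, which we also fix, with three properties. Only fully allocated goods have positive prices. Only capped agents have $\nu_i>0$. And, with $w_i:=1/f_i-\nu_i$ and $p(z):=\sum_gp_gz_g$,
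\begin{equation}\label{eq:kkt}
w_iv_i(z)-p(z)\le w_if_i-p(x_i)\qquad\text{for all }i\text{ and all }z\in[0,\delta]^m.
\end{equation}

\begin{lemma}\label{lem:market}
At every level, the following hold.
\begin{enumerate}
\item[(a)] For all $i$, we have $w_i\ge0$ and $p(x_i)\le1$. Also, $p(\one)=\sum_ip(x_i)\le n$.
\item[(b)] If $i$ is not capped and $z\in[0,\delta]^m$, then $v_i(z)\le f_i(1+p(z))$.
\item[(c)] If $z\in[0,\delta]^m$ and $p(z)\le\alpha$, then $v_i(z)\le2\alpha f_i$ for every agent $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $z=0$ in \eqref{eq:kkt} gives $0\le p(x_i)\le w_if_i\le1$. Since goods with positive prices are fully allocated, (a) follows. Part (b) is \eqref{eq:kkt} with $w_i=1/f_i$, and it implies (c) for agents who are not capped. For a capped agent, normalization gives $v_i(z)\le\delta=\alpha f_i$.
\end{proof}

The highest level supplies an efficient allocation with bounded envy.

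\begin{lemma}\label{lem:top}
There is a $2\alpha$-EF fractional allocation $x^*$ that is not $1$-dominated and in which either (i) all utilities lie in $[1/(n+1),1/\alpha]$, or (ii) all utilities equal some $\tau\ge1/n$.
\end{lemma}

\begin{proof}
Let $x$ be the market allocation at level $1/(\alpha\beta)$, where $\delta=1$ and the cap is $1/\alpha$. It is $2\alpha$-EF by Lemma~\ref{lem:market}(a) and (c). For any fractional allocation $x'$, summing \eqref{eq:kkt} with $z=x'_i$ gives $\sum_iw_iv_i(x'_i)\le\sum_iw_if_i$.

Suppose that some agent is not capped. Then $w\ne0$, so $x$ is not $1$-dominated. Lemma~\ref{lem:market}(b) with $z=\one$ gives $1/(n+1)\le f_i<1/\alpha$ for every such agent. All other agents have utility $1/\alpha$. So $x^*=x$ satisfies (i).

If all agents are capped, let $\tau$ be the largest minimum utility of a fractional allocation. Then $\tau\ge\max\{1/\alpha,1/n\}$. Take an allocation that attains $\tau$, and scale its bundles down so that every utility equals $\tau$. The result is not $1$-dominated, by the choice of $\tau$. It is $\alpha$-EF because no bundle is worth more than $1\le\alpha\tau$.
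\end{proof}

\paragraph{Harmless bundles}
A fractional bundle $z$ is \emph{harmless} at level $u$ if $v_i(z)\le2\alpha(f_i+u)$ for every agent $i$. The harmless bundles form a polytope that is closed under scaling down. By Lemma~\ref{lem:market}(c), it contains every $z\in[0,\delta]^m$ with $p(z)\le\alpha$, and in particular all bundles of the market allocation. By normalization, it also contains $y\one$ for $0\le y\le\alpha u$.

\paragraph{Satisfiable sets}
Let $y>0$. A set $S$ of agents is \emph{$y$-satisfiable} at level $u$ if there are harmless bundles $(z_i)_{i\in S}$ with $\sum_{i\in S}z_i\le\one$ and $v_i(z_i)=y$ for all $i\in S$. We call these bundles a \emph{witness}, and regard them as a fractional allocation in which the other agents get nothing. Using the bundles $y\one$, we see that
\begin{equation}\label{eq:uniform}
S\text{ is $y$-satisfiable whenever }y\le\alpha u\text{ and }|S|\,y\le1.
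\end{equation}
Level $u$ is \emph{attainable} if $[n]$ is $u$-satisfiable at level $u$. By \eqref{eq:uniform}, every level $u\le1/n$ is attainable. For a nonempty set $T$ of agents, let $W(T):=\sum_g\max_{i\in T}v_{i,g}$. This is the largest total utility that $T$ can receive.

\subsubsection*{Finding a Well-Served Group}

The next lemma compares two scales. Lemma~\ref{lem:scales} then chooses the scales to compare.

\begin{lemma}\label{lem:step}
Fix a level $u$, an integer $s\ge1$, and numbers $y>0$ and $y'\ge2y$. Suppose that $S$ is not $y$-satisfiable, and that every set of at most $s$ agents is $y'$-satisfiable. Then some set $T$ of exactly $s$ agents has
\[
W(T)\le2|S|\,y+\frac{ny}{\alpha}+\frac{sy}{\delta}.
\]
\end{lemma}

\begin{proof}
Let $Z_i$ be the polytope of harmless bundles $z$ with $v_i(z)=y$. Scaling down a witness shows that every $y'$-satisfiable set is $y$-satisfiable. So each $Z_i$ is nonempty, and $|S|>s$.

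The compact convex set $\sum_{i\in S}Z_i$ is disjoint from the closed convex set $\{z\in\mathbb R^m:z\le\one\}$. Strict separation gives a vector $q$ with $\sum_{i\in S}\min_{z\in Z_i}q(z)>\sup_{z\le\one}q(z)$, where $q(z):=\sum_gq_gz_g$. Necessarily $q\ge0$ and $q\ne0$, so we may assume that $q(\one)=1$. Writing $c_i:=\min_{z\in Z_i}q(z)$, we have $\sum_{i\in S}c_i>1$.

Let $T$ consist of $s$ agents of $S$ with the largest values $c_i$. Scaling a witness for the $y'$-satisfiability of $T$ by $y/y'$ shows that $\sum_{i\in T}c_i\le1/2$. Hence some agent of $S\setminus T$ has $c_i>1/(2|S|)$. By the choice of $T$, so does every agent of $T$.

For $i\in T$, define
\[
G_i:=\Bigl\{g:\ v_{i,g}>2|S|\,y\,q_g+\frac y\alpha\,p_g\Bigr\}.
\]
We claim that $v_i(G_i)<y/\delta$. Otherwise, let $z$ consist of the fraction $y/v_i(G_i)\le\delta$ of every good in $G_i$. Then
\[
y=v_i(z)\ge2|S|\,y\,q(z)+\frac y\alpha\,p(z).
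\]
So $p(z)\le\alpha$, which implies that $z\in Z_i$. Also $q(z)\le1/(2|S|)<c_i$, which contradicts the definition of $c_i$. This proves the claim. Bounding the maximum in $W(T)$ good by good, we get
\[
W(T)\le2|S|\,y\,q(\one)+\frac y\alpha\,p(\one)+\sum_{i\in T}v_i(G_i).
\]
The lemma follows from $q(\one)=1$, $p(\one)\le n$ and the claim.
\end{proof}

\begin{lemma}\label{lem:scales}
Suppose that $n\le N(\alpha,\beta,\gamma)$ and that the level $u\le1/(2\alpha\beta\gamma)$ is not attainable. Then, for some $0<y\le\beta u$, there is a nonempty set $T$ that is $y$-satisfiable at level $u$ and has $W(T)\le7\gamma|T|\,y$.
\end{lemma}

\begin{proof}
We have $un>1$ and $\gamma\delta\le1/2$. Moreover $\gamma>1$, since $\gamma=1$ would give $n\le\alpha\beta$ and $un\le1/2$. Let $L\ge1$ be the integer with $\gamma^{L-1}<un\le\gamma^L$. Then $\delta>\alpha\beta\gamma^{L-1}/n$. Apply the inequality $n\le\alpha\beta\gamma^\ell\rho^{1/\ell}$ with $\ell=L$, and also with $\ell=L-1$ if $L\ge2$. This gives
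\begin{equation}\label{eq:two}
(\gamma\delta)^L\ge1/\rho\qquad\text{and}\qquad\delta^{L-1}\ge1/\rho,
\end{equation}
where the second inequality is trivial for $L=1$.

For $0\le j\le L$, define
\[
y_j:=\frac{u}{(\gamma\delta)^j}\qquad\text{and}\qquad t_j:=n\delta^j.
\]
Then $y_{j+1}\ge2y_j$ for $j<L$, and $y_L\le\rho u$ by \eqref{eq:two}. Also $t_Ly_L=un/\gamma^L$ lies in $(1/\gamma,1]$. Since $\rho u\le\delta$, it follows that $t_j\ge t_L>1/(\gamma\delta)\ge2$ for all $j$.

Let $j\in\{0,\dots,L\}$ be the largest index for which some set $S$ of at most $t_j$ agents is not $y_j$-satisfiable. The index $0$ qualifies, because level $u$ is not attainable. The index $L$ does not qualify, by \eqref{eq:uniform}. So $j$ exists and $j<L$.

Put $s:=\lfloor t_{j+1}\rfloor\ge\delta t_j/2$. Every set of at most $s$ agents is $y_{j+1}$-satisfiable, so Lemma~\ref{lem:step} applies with $y=y_j$ and $y'=y_{j+1}$. By \eqref{eq:two}, we have $n/\alpha\le n\delta^{L-1}\le t_j$. Hence the resulting set $T$ of $s$ agents has
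\[
W(T)\le3t_jy_j+\frac{sy_j}{\delta}\le\frac{7sy_j}{\delta}=7\gamma s\,y_{j+1}.
\]
It is $y_{j+1}$-satisfiable, and $y_{j+1}\le\rho u\le\beta u$.
\end{proof}

\subsubsection*{Assembling the Allocation}

\begin{proof}[Proof of Lemma~\ref{lem:fractional}]
We will combine four fractional allocations. Let $Y_i$ be the sum of agent $i$'s four bundles. Give her $Y_i/4$, and divide everything that remains equally. The result is a complete fractional allocation $X$ with
\[
\frac{v_i(Y_i)}4\le v_i(X_i)\le\frac{v_i(Y_i)}4+\frac1n.
\]
If $\alpha'\ge1$ and $v_i(Y_h)\le\alpha'v_i(Y_i)$ for all $i,h$, then $X$ is $\alpha'$-EF. Let $u_0:=1/(2\alpha\beta\gamma)$.

\smallskip\noindent\emph{Case 1: level $u_0$ is not attainable.}
By repeated halving, we find a level $u\le u_0$ that is not attainable while $u/2$ is attainable. In particular, $u>1/n$. Let $T$ and $y$ be given by Lemma~\ref{lem:scales}. Combine
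\begin{itemize}
\item the market allocation at level $u$, with utilities $f_i$;
\item a witness that $T$ is $y$-satisfiable at level $u$;
\item the market allocation at level $u/2$, with utilities $f'_i$;
\item a witness that level $u/2$ is attainable.
\end{itemize}
Then $f_i+f'_i+u/2\le v_i(Y_i)\le3\beta u$. Every bundle involved is harmless at its own level, so
\[
v_i(Y_h)\le4\alpha(f_i+u)+4\alpha(f'_i+u/2)\le12\alpha\,v_i(Y_i).
\]
Thus $X$ is $12\alpha$-EF. Its utilities lie between $u/8>1/(8n)$ and $3\beta u/4+u\le7\beta u/4$, so it is $14\beta$-EQ. The agents of $T$ have total utility at least $|T|y/4\ge W(T)/(28\gamma)$. No fractional allocation gives them more than $W(T)$ in total, so $X$ is not $28\gamma$-dominated.

\smallskip\noindent\emph{Case 2: level $u_0$ is attainable.}
Take $x^*$ from Lemma~\ref{lem:top}. If it satisfies (ii), simply divide its unallocated part equally. The result is $2\alpha$-EF, has utilities in $[\tau,2\tau]$, and is not $1$-dominated, so it is as required.

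If $x^*$ satisfies (i), combine
\begin{itemize}
\item the market allocation at level $u_0$, with utilities $f_i$;
\item a witness that level $u_0$ is attainable;
\item the allocation $x^*/(2\gamma)$, whose utilities are at most $1/(2\alpha\gamma)=\beta u_0$;
\item the equal split.
\end{itemize}
Then $u_0+1/n\le v_i(Y_i)\le3\beta u_0+1/n$, and
\[
v_i(Y_h)\le4\alpha(f_i+u_0)+2\alpha\,\frac{v_i(x^*_i)}{2\gamma}+\frac1n\le4\alpha\,v_i(Y_i).
\]
Thus $X$ is $4\alpha$-EF. Its utilities lie between $(u_0+1/n)/4$ and $(3\beta u_0+5/n)/4$, so it is $5\beta$-EQ. Finally, $X_i\ge x^*_i/(8\gamma)$ for all $i$ and $x^*$ is not $1$-dominated, so $X$ is not $8\gamma$-dominated.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(a)}\label{app:exact}

Let $n\le\alpha\beta$, and take $x^*$ from Lemma~\ref{lem:top}. It is $2\alpha$-EF, and its utilities are at least $1/(n+1)$. It is also $2\beta$-EQ, because $(n+1)/\alpha\le2\beta$. Since the valuations are strictly positive, $x^*$ is complete and has positive supporting weights $w$.

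Lemma~\ref{lem:round} gives an $8\alpha$-EF and $8\beta$-EQ allocation $A$ that assigns each good to an agent who holds part of it in $x^*$. That agent has a largest weighted value for the good. So $A$ maximizes $\sum_iw_iv_i(A_i)$, and is therefore PO.\qed

\end{document}
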